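\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{janson}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\vX}{\mathbf{X}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pkonv}{\stackrel{p}{\rightarrow}}
\newcommand{\dkonv}{\stackrel{d}{\rightarrow}}

\title{A Short Proof of the Null Limit of the Nonparametric Test\\
for the ARCH-$m(X)$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic normality of the ANOVA-type statistic
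that Zambom and Wang proposed for testing a covariate in the ARCH-$m(X)$ model.
The proof conditions on the covariates and leaves the data in time order. A
single bilinear inequality then reduces the statistic to a sum of bounded,
locally dependent terms. For i.i.d.\ covariates we obtain their limit
$N(0,4\tau^2/3)$ under their conditions, for a wider range of window sizes. For
serially dependent covariates that limit is false in general. Under a weak
condition that rules out near ties, the same proof determines exactly when it
holds, and for mixing covariates it gives the correct variance in closed form.
\end{abstract}

\section{Introduction}

In the ARCH model of \citet{Engle1982}, the conditional variance of a return is
a linear function of past squared returns. ARCH-$X$ models add exogenous
covariates to this equation, and their estimation theory is developed in
\citet{HanKristensen2014} and \citet{FrancqThieu2019}. \citet{ZambomWang2026}
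let the covariates enter through an unknown function $m(\cdot)$. To test whether
one covariate matters, they sort the residuals by that covariate and compare the
mean squares between and within windows of $k_n$ neighbors. Their main result,
Theorem~1 in their Section~2.2, gives the null distribution of this statistic.

The construction comes from nonparametric regression with independent
observations \citep{WangEtAl2008,ZambomAkritas2012,ZambomAkritas2014}. There,
distant windows are conditionally independent, and normality follows by cutting
the sorted sample into blocks. \citet{ZambomWang2026} take the same route,
following \citet{ZambomGel2020}. They expand the statistic into six forms, bound
five of them through sixteen separate terms, and apply a $\rho$-mixing central
limit theorem to large blocks of the sixth.

For a time series this route is difficult. Sorting destroys the martingale
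structure of the errors $v_t$, and the required mixing of the sorted sequence is
not verified in \citet{ZambomWang2026}. Their variance calculation also replaces
$E(v_s^2v_t^2)$ by $\tau^2$, although their conditions do not even make this
expectation finite. We know of no other proof of their theorem.

This paper avoids sorting. Once the covariates are fixed, the ranks only supply
the coefficients of a quadratic form in martingale differences. One inequality
(Lemma~\ref{lem.bilinear}) lets us truncate the size and the memory of the
errors together, and the central limit theorem for dependency graphs of
\citet{Janson1988} finishes the argument. No blocks, mixing of the errors or
extra moments are needed, and all orders $p$ and the edge windows are covered at
once. The tools are known. The series expansion of an ARCH process is that of
\citet{GiraitisEtAl2000}, and finite-memory approximation of quadratic forms is
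familiar from spectral estimation \citep{ShaoWu2007,LiuWu2010}. For other limit
theorems on quadratic forms in martingale differences, see
\citet{GiraitisEtAl2017}.

The original statement needs one correction. It puts no restriction on the
serial dependence of the covariates, and in that generality it is false. We
prove it with no further condition for i.i.d.\ covariates. For dependent
covariates without near ties (condition C5 below), we give a necessary and
sufficient condition for its conclusion. The results of \citet{ZambomWang2026}
on local power and variable selection are not treated here.

Section~\ref{sec.test} describes the test and states the results.
Section~\ref{sec.example} gives a counterexample to the unrestricted statement.
The proofs are in the appendix.

\section{Nonparametric Hypothesis Test}\label{sec.test}

\subsection{Methodology}

The ARCH($p$)-$m(\vX)$ model is
\begin{equation}\label{eq.model}
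\epsilon_t=z_t\sigma_t,\qquad
\sigma_t^2=\sum_{j=1}^p\alpha_j\epsilon_{t-j}^2+m(\vX_{t-1}),\qquad t\in\mathbb Z,
\end{equation}
with $\alpha_j\ge0$, $m>0$ and $\vX_t=(X_{1t},\ldots,X_{dt})^T\in[0,1]^d$. The
shocks $z_t$ are i.i.d.\ with mean $0$, variance $1$ and
$\kappa=\Var(z_t^2)<\infty$. The covariates are exogenous and the solution is
causal: $z_t$ is independent of the $\sigma$-algebra generated by the covariate
process and $(\epsilon_s,z_s)_{s<t}$. The errors
\[
v_t=\epsilon_t^2-\sigma_t^2=(z_t^2-1)\sigma_t^2
\]
have common variance $\tau=\kappa E\sigma_t^4$. We exclude the degenerate case
$\kappa=0$, in which they all vanish.

The hypothesis $H_0$ states that $m(\vX_t)$ depends only on $\vX_t^{-\ell}$, the
vector with its $\ell$th coordinate removed. The null model is
$m(\vX_t)=\vtheta^T\mathcal B(\vX_t^{-\ell})$, where $\mathcal B$ is a fixed
finite tensor-product B-spline basis. An estimator $\hat\vnu$ of
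$\vnu=(\alpha_1,\ldots,\alpha_p,\vtheta)$ gives the residuals
\[
\hat v_t=\epsilon_t^2-\sum_{j=1}^p\hat\alpha_j\epsilon_{t-j}^2
-\hat\vtheta^T\mathcal B(\vX_{t-1}^{-\ell}),\qquad 1\le t\le n.
\]

Each residual is assigned a level $U_t$. In the definition of
\citet{ZambomWang2026}, $U_t=X_{\ell t}$. Parts of their power calculation use
$U_t=X_{\ell,t-1}$, and we allow either choice. Let $R_t$ be the rank of $U_t$
among $U_1,\ldots,U_n$, and let $k=k_n\ge3$ be odd. The window $W_t$ consists of
the $k$ times whose ranks are nearest to $R_t$. It equals
$\{s:|R_s-R_t|\le(k-1)/2\}$ except at the edges, where it is asymmetric. With
$\hat v_{t\cdot}=k^{-1}\sum_{s\in W_t}\hat v_s$ and
$\hat v_{\cdot\cdot}=n^{-1}\sum_t\hat v_{t\cdot}$, the statistic is
\begin{equation}\label{eq.Tn}
T_n=\frac{k}{n-1}\sum_{t=1}^n(\hat v_{t\cdot}-\hat v_{\cdot\cdot})^2
-\frac1{n(k-1)}\sum_{t=1}^n\sum_{s\in W_t}(\hat v_s-\hat v_{t\cdot})^2 .
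\end{equation}

\subsection{Asymptotic Results}

The conditions of \citet{ZambomWang2026} are as follows.

\smallskip
C1: $m$ lies in the fixed spline space.

C2: $\hat\vnu-\vnu=O_p(n^{-1/2})$ under $H_0$.

C3: $\vX_t$ has a density $f_X$ that is positive and twice continuously
differentiable on $[0,1]^d$.

C4: $\tau<\infty$.

\smallskip\noindent
For serially dependent covariates we add one more.

\smallskip
C5: for some $C_0$, $P(|U_s-U_t|\le\delta)\le C_0\delta$ for all $s\ne t$ and
$\delta>0$.

\smallskip\noindent
Condition C5 holds if the pairs $(U_s,U_t)$ have uniformly bounded densities, so
for i.i.d.\ covariates it follows from C3. It cannot simply be dropped. If $d=1$
and $X_{1t}$ is the same uniform variable for every $t$, then all windows
coincide and $T_n\le0$.

Write $E_X$, $\Var_X$ and $\Cov_X$ for moments conditional on the whole
covariate process, and set
\[
h_t=E_Xv_t^2,\qquad w_{st}=\Big(1-\frac{|R_s-R_t|}{k}\Big)_+,\qquad
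s_n^2=\frac2{nk}\sum_{s,t=1}^nw_{st}^2h_sh_t .
\]
The first theorem requires no mixing or ergodicity of the covariates.

\begin{theorem}\label{thm.null}
Assume C1--C5 and $H_0$. Let $k\to\infty$ with $k=O(n^{1-\zeta})$ for some
$\zeta>0$. Then
\[
\frac1{s_n}\Big(\frac nk\Big)^{1/2}T_n\dkonv N(0,1).
\]
Moreover, for a constant $c>0$, $(n/k)^{1/2}T_n\dkonv N(0,c)$ if and only if
$s_n^2\pkonv c$.
\end{theorem}

The second theorem identifies the variance. For a strictly stationary covariate
process, let $\beta(q)$ be the total variation distance between the joint law of
$(\vX_t)_{t\le0}$ and $(\vX_t)_{t\ge q}$ and the product of their laws. Let
$g(u)=E(v_t^2\mid U_t=u)$, so that $Eg(U_1)=\tau$.

\begin{theorem}\label{thm.variance}
In addition to the assumptions of Theorem~\ref{thm.null}, let $(\vX_t)$ be
strictly stationary with $\sum_q\beta(q)<\infty$. Then
\[
\Big(\frac nk\Big)^{1/2}T_n\dkonv N\Big(0,\frac43Eg^2(U_1)\Big).
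\]
The limiting variance equals $4\tau^2/3$ if and only if $g(U_1)$ is almost
surely constant.
\end{theorem}

Both theorems are proved in the appendix. A variance of this form appears for
independent regression data and fixed $k$ in
\citet[Theorem~2.1]{ZambomAkritas2012}. The original theorem is now immediate.

\begin{corollary}[Theorem 1 of \citealp{ZambomWang2026}]\label{cor.main}
Assume C1--C4 and $H_0$, with i.i.d.\ covariate vectors and $U_t=X_{\ell t}$. If
$k\to\infty$ and $k^{5/2}/n^{1/2}\to0$, or more generally $k\to\infty$ and
$k=O(n^{1-\zeta})$, then
\[
\Big(\frac nk\Big)^{1/2}T_n\dkonv N(0,4\tau^2/3).
\]
\end{corollary}

\begin{proof}
Here C5 holds and $\beta(q)=0$ for $q\ge1$. By Lemma~\ref{lem.series} below,
$v_t$ is a function of the shocks and of $\vX_{t-1},\vX_{t-2},\ldots$. It is
therefore independent of $U_t$, and $g=\tau$.
\end{proof}

\section{A Counterexample}\label{sec.example}

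Let $(\xi_t,U_t)$ be i.i.d.\ pairs with density $1+\frac12(2x-1)(2u-1)$ on
$[0,1]^2$. Let $z_t$ be standard Normal, and take the stationary solution of
\[
\sigma_t^2=\tfrac12\epsilon_{t-1}^2+1+\xi_t .
\]
This is model \eqref{eq.model} with $\vX_t=(\xi_{t+1},U_t)^T$ and
$m(x_1,x_2)=1+x_1$. The hypothesis $H_0$ holds for $\ell=2$, and $U_t=X_{2t}$.

The covariate vectors are uniform on the square and $1$-dependent, and the $U_t$
are i.i.d. Hence C3, C5 and the mixing condition hold. Condition C4 holds
because $m$ is bounded and $E(z_t^2/2)^2=3/4<1$. With linear splines and no
interior knots, C1 holds and the null model is a linear Gaussian ARCH(1)-$X$
model with an i.i.d.\ bounded regressor and positive coefficients. Its
quasi-maximum likelihood estimator is $\sqrt n$-consistent
\citep{FrancqThieu2019}, which is C2.

The variable $V_t=1+\epsilon_{t-1}^2/2$ has mean $5/2$ and is independent of
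$(\xi_t,U_t)$. Also $E(\xi_t^r\mid U_t=u)=E\xi_t^r+(2u-1)/12$ for $r=1,2$.
Therefore
\[
g(u)=2E\{(V_t+\xi_t)^2\mid U_t=u\}=\tau+2u-1 .
\]
By Theorem~\ref{thm.variance}, the limiting variance is $4\tau^2/3+4/9$. If we
relabel the covariates as $\vX_t=(\xi_{t+1},U_{t+1})^T$, the same calculation
shows that with lagged levels the value $4\tau^2/3$ can be wrong even for
i.i.d.\ covariate vectors.

\section{Appendix}

Below, $C$ denotes a nonrandom constant that depends only on the model,
$|\cdot|$ is the Euclidean norm, and $m_t=m(\vX_{t-1})$. A positive spline on a
compact cube satisfies $1/C\le m\le C$. The words martingale difference refer to
the filtration $\mathcal F_t$ generated by the covariate process and
$(z_s)_{s\le t}$. For a random sequence $x=(x_t)$, let $\|x\|$ be the least
constant such that $E_Xx_t^2\le\|x\|^2$ almost surely for all $t$.

Let $\vH$ be the $n\times n$ matrix with entries $H_{ts}=I(s\in W_t)$, and let
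$N_{st}=(\vH^T\vH)_{st}$ count the windows containing both $s$ and $t$. Define
\[
Q(x,y)=\sum_{1\le s<t\le n}a_{st}x_sy_t,\qquad
a_{st}=\frac{2N_{st}}{(k-1)\sqrt{nk}} .
\]
Each window has $k$ elements and each time lies in at most $2k$ windows, so
$\vH$ has operator norm at most $2k$. Counting windows also gives
\begin{equation}\label{eq.weights}
0\le a_{st}\le\frac{C}{\sqrt{nk}}\,I(|R_s-R_t|<k),\qquad
N_{st}=kw_{st}\ \text{ except for $O(k^2)$ edge pairs},
\end{equation}
and summing squares gives
\begin{equation}\label{eq.rows}
\frac1k\sum_{s=1}^nw_{st}^2\le\frac23+\frac1{3k^2},\qquad
\text{with equality if }k\le R_t\le n-k .
\end{equation}

We use the following form of \citet[Theorem~2]{Janson1988}. A dependency graph
for a family of random variables is a graph on that family in which any two
disjoint subfamilies with no edge between them are independent.

\begin{janson}[Janson]
Let $S_n$ be a sum of at most $J_n$ centered variables, each bounded in absolute
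value by $A_n$, that have a dependency graph with degrees at most $D_n$, where
$D_n\ge1$. If $J_nD_n^{r-1}A_n^r/(\Var S_n)^{r/2}\to0$ for some integer $r\ge3$,
then $S_n/(\Var S_n)^{1/2}\dkonv N(0,1)$.
\end{janson}

\subsection{Proof of Theorem \ref{thm.null}}

The first lemma is the usual series expansion of an ARCH process. We prove it to
show that C4 suffices.

\begin{lemma}\label{lem.series}
We have $\sigma_t^2=\sum_{j\ge0}b_{tj}m_{t-j}$, where
$b_{tj}=b_j(z_{t-1},\ldots,z_{t-j})\ge0$ and $(Eb_{tj}^2)^{1/2}\le C\rho^j$ for
some $\rho\in(0,1)$.
\end{lemma}

\begin{proof}
Give a chain $t=t_0>\cdots>t_r$ with steps of length at most $p$ the weight
$\prod_{i=1}^r\alpha_{t_{i-1}-t_i}z_{t_i}^2$. Let $b_{tj}$ be the total weight
of the chains from $t$ to $t-j$, with $b_{t0}=1$, and let
$\bar\alpha=\sum_j\alpha_j$. Iterating \eqref{eq.model} $r$ times gives the part
of the series formed by chains with fewer than $r$ steps, plus a nonnegative
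remainder with mean at most $C\bar\alpha^r$. That part has mean at least
$C^{-1}\sum_{i<r}\bar\alpha^i$. Since $E\sigma_t^2\le C$, we get $\bar\alpha<1$,
and the expansion follows.

By C4, $\sum_jEb_{tj}^2\le CE\sigma_t^4<\infty$, so
$\gamma_j=\sup_{i\ge j}(Eb_{ti}^2)^{1/2}$ is finite and decreases to $0$. Fix
$q$ with $p\gamma_q\le1/2$. For $i\ge j+q+p$, a chain from $t$ to $t-i$ visits
some $t-r$ with $q\le r<q+p$. Thus
$b_{ti}\le\sum_{r=q}^{q+p-1}b_{tr}b_{t-r,i-r}$, and each product has independent
factors. Hence $\gamma_{j+q+p}\le p\gamma_q\gamma_j\le\gamma_j/2$.
\end{proof}

In particular $1/C\le h_t\le C$, and so $1/C\le s_n^2\le C$ for large $n$ by
\eqref{eq.rows}. The next lemma is the main estimate.

\begin{lemma}\label{lem.bilinear}
Let $x$ and $y$ be martingale difference sequences with finite norms. Suppose
that each $y_t$ is a function of the covariates and $z_{t-j},\ldots,z_t$. Then
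\[
E|Q(x,y)|\le C(1+j)\,\|x\|\,\|y\| .
\]
\end{lemma}

\begin{proof}
Given the covariates, $y_t$ is independent of $(x_s)_{s<t-j}$. The products
$x_sy_t$ with $t-s>j$ are therefore square integrable. They are also orthogonal:
for different $t$ because $y$ is a martingale difference, and for equal $t$
because $x$ is. By \eqref{eq.weights},
\begin{equation}\label{eq.far}
E_X\Big(\sum_{t-s>j}a_{st}x_sy_t\Big)^2
=\sum_{t-s>j}a_{st}^2\,E_Xx_s^2\,E_Xy_t^2\le C\|x\|^2\|y\|^2 .
\end{equation}

For the other pairs, $E_X|x_sy_t|\le\|x\|\|y\|$. It is thus enough to show that
$E\sum_ta_{t-i,t}\le C$ for each lag $i\ge1$. Let $L_t$ be the length of the
interval spanned by $\{U_s:|R_s-R_t|<k\}$. Each gap between consecutive order
statistics lies in at most $2k$ of these intervals, so
\begin{equation}\label{eq.lengths}
\sum_{t=1}^nL_t\le2k .
\end{equation}
If $a_{t-i,t}\ne0$, then either $L_t>\delta$ or $|U_{t-i}-U_t|\le\delta$. By
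\eqref{eq.lengths} and C5, the expected number of such $t$ is at most
$2k/\delta+C_0n\delta$. Take $\delta=\sqrt{k/n}$ and use \eqref{eq.weights}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.null}]
Put $Y_n=(n/k)^{1/2}T_n$.

\medskip\noindent
\emph{Step 1: $Y_n=Q(v,v)+o_p(1)$.}
The vector $\Delta=v-\hat v$ is a linear combination, with $O_p(n^{-1/2})$
coefficients, of a fixed number of regressors $Z\in\mathbb R^n$. Each $Z$ is
either $(\epsilon_{t-i}^2)_t$ or a vector of bounded functions of the
covariates. Hence $|\Delta|=O_p(1)$ and $|E_XZ|\le C\sqrt n$. In
$\epsilon_t^2=\sum_jz_t^2b_{tj}m_{t-j}$, the terms with $j<t-s$ are
conditionally independent of $\epsilon_s^2$, so
$|\Cov_X(\epsilon_s^2,\epsilon_t^2)|\le C\rho^{|t-s|}$. For every vector $c$
determined by the covariates, we therefore have
\begin{equation}\label{eq.linear}
E_X(c^Tv)^2+\Var_X(c^TZ)\le C|c|^2 .
\end{equation}
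Applied to the rows of $\vH$, this shows that $|\vH v|$ and $|\vH(Z-E_XZ)|$ are
$O_p(\sqrt{nk})$. Applied to $c=\vH^T\vH E_XZ$, it shows that
$(\vH E_XZ)^T\vH v=O_p(k^2\sqrt n)$. Thus
$(\vH\Delta)^T\vH v=O_p(k\sqrt n+k^2)$. Since $N_{tt}\le2k$ and
$|v|=O_p(\sqrt n)$,
\[
Q(\hat v,\hat v)-Q(v,v)
=\frac{|\vH\Delta|^2-2(\vH\Delta)^T\vH v-\sum_tN_{tt}(\Delta_t^2-2\Delta_tv_t)}
{(k-1)\sqrt{nk}}
=\frac{O_p(k\sqrt n+k^2)}{k\sqrt{nk}}=o_p(1).
\]
Finally, expanding the squares in \eqref{eq.Tn} gives the identity
\[
Y_n=Q(\hat v,\hat v)
+\Big(\frac nk\Big)^{1/2}\frac{|\vH\hat v|^2-(\vone^T\vH\hat v)^2}{kn(n-1)} .
\]
Both $|\vH\hat v|$ and $\vone^T\vH\hat v$ are $O_p(k\sqrt n)$, the second by
\eqref{eq.linear} with $c=\vH^T\vone$ and $|\Delta|=O_p(1)$. The last term is
therefore $O_p(\sqrt{k/n})$.

\medskip\noindent
\emph{Step 2: truncation.}
By Lemma~\ref{lem.series}, $v=\sum_{j\ge0}v^{(j)}$, where
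$v^{(j)}_t=(z_t^2-1)b_{tj}m_{t-j}$. For an integer $M\ge1$, let
$u=\sum_{j\ge0}u^{(j)}$, where
\[
u_t^{(j)}=\{z_t^2\wedge M-E(z_t^2\wedge M)\}\,(b_{tj}\wedge M)\,m_{t-j}\,I(j\le M).
\]
Both $v^{(j)}$ and $u^{(j)}$ satisfy the hypothesis on $y$ in
Lemma~\ref{lem.bilinear} and have norm at most $C\rho^j$. Since $m$ is bounded
and the other factors involve only the shocks, $\|v^{(j)}-u^{(j)}\|\to0$ as
$M\to\infty$. By dominated convergence,
\[
\delta_M=\sum_{j\ge0}(1+j)\|v^{(j)}-u^{(j)}\|\to0 .
\]
Also $\|v-u\|\le\delta_M$. Lemma~\ref{lem.bilinear} now gives, for all $n$,
\begin{equation}\label{eq.trunc}
E|Q(v,v)-Q(u,u)|\le\sum_{j\ge0}E|Q(v,v^{(j)}-u^{(j)})|
+\sum_{j\ge0}E|Q(v-u,u^{(j)})|\le C\delta_M .
\end{equation}

\medskip\noindent
\emph{Step 3: normality.}
Fix $M$, and let $C_M$ denote constants that may depend on it. The martingale
difference $u_t$ is a bounded function of the covariates and
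$z_{t-M},\ldots,z_t$. Let $S_n=\sum_{t-s>M}a_{st}u_su_t$. Grouped by $t$,
$Q(u,u)-S_n$ is a sum of $n$ martingale differences bounded by $C_M/\sqrt{nk}$.
Its second moment is at most $C_M/k$, so it is $o_p(1)$. The equality in
\eqref{eq.far}, together with \eqref{eq.weights} and
$|E_Xu_t^2-h_t|\le C\delta_M$, gives
\begin{equation}\label{eq.var}
|\Var_XS_n-s_n^2|\le C\delta_M+C_M(1/k+k/n).
\end{equation}
In particular, if $M$ is large, $\Var_XS_n$ is eventually bounded away from $0$.

Now fix the covariate path. The sum $S_n$ has at most $nk$ terms with
$a_{st}\ne0$, each centered and bounded by $C_M/\sqrt{nk}$. Join two terms if a
time index of one is within $M$ of a time index of the other. Terms that are not
joined use disjoint sets of shocks, so this is a dependency graph. Each time
occurs in at most $2k$ terms, so the degrees are at most $C_Mk$. For fixed
$r>2/\zeta$, Janson's ratio is of order at most
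\[
nk\cdot k^{r-1}(nk)^{-r/2}=n(k/n)^{r/2}\to0 .
\]
Hence $S_n/(\Var_XS_n)^{1/2}\dkonv N(0,1)$ for almost every covariate path, and
the conditional characteristic functions converge uniformly on compact sets.

Let $\lambda_n$ be functions of the covariates, bounded in absolute value by a
constant $K$. Bounded convergence, Step~1, \eqref{eq.trunc} and \eqref{eq.var}
give
\[
\limsup_{n\to\infty}\big|Ee^{i\lambda_nY_n}-Ee^{-\lambda_n^2s_n^2/2}\big|
\le C(K+K^2)\delta_M .
\]
The left side does not depend on $M$, so it is zero. The choice
$\lambda_n=\lambda/s_n$ proves the first assertion. The choice
$\lambda_n=\lambda$ shows that $Y_n\dkonv N(0,c)$ exactly when the Laplace
transform of $s_n^2$ converges to that of the constant $c$, that is, when
$s_n^2\pkonv c$.
\end{proof}

\begin{remark}
If $E\epsilon_t^8<\infty$, then C5 can be weakened in Theorem~\ref{thm.null} to
the absence of ties. Indeed, Lemma~\ref{lem.series} and Step~2 then hold with
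fourth-moment norms, by the same proofs. With these norms, each lag $i\le j$ in
Lemma~\ref{lem.bilinear} contributes a martingale with second moment at most
$C\|x\|^2\|y\|^2/k$. These lags were the only other place where C5 was used.
\end{remark}

\subsection{Proof of Theorem \ref{thm.variance}}

\begin{proof}
Let $\Lambda(x,y)=(nk)^{-1}\sum_{s,t}w_{st}^2x_sy_t$, $g_t=g(U_t)$ and
$e_t=h_t-g_t$. The variables $g_t$ and $e_t$ are bounded, and
$E(e_t\mid U_t)=0$. We have
\[
s_n^2/2=\Lambda(g,g)+\Lambda(h+g,e).
\]
By Theorem~\ref{thm.null}, it suffices to show that the two terms tend in
probability to $\frac23Eg^2(U_1)$ and $0$.

For a Lipschitz function $f$ and $f_t=f(U_t)$, \eqref{eq.rows} and
\eqref{eq.lengths} give $\Lambda(f,f)=\frac2{3n}\sum_tf_t^2+o(1)$. This tends to
$\frac23Ef^2(U_1)$ by the ergodic theorem. If $0\le f\le\sup g$, then
\eqref{eq.rows} also gives
$E|\Lambda(g,g)-\Lambda(f,f)|\le CE|g(U_1)-f(U_1)|$, and we can choose $f$ to
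make this arbitrarily small. This settles the first term.

The second term is $n^{-1}\sum_tG_te_t$, where
$G_t=k^{-1}\sum_sw_{st}^2(h_s+g_s)$. Moving $R_t$ by one changes at most $2k$
weights, each by at most $2/k$. Hence $|G_t|\le C$ and
$|G_t-G_{t'}|\le C|R_t-R_{t'}|/k$. Cut $[0,1]$ into $J=\lceil n/\sqrt k\rceil$
equal cells, and let $\chi_{st}$ indicate that $U_s$ and $U_t$ lie in the same
cell. The levels in a cell have consecutive ranks. Replacing $G_t$ in each cell
by one of its values there and applying the Cauchy--Schwarz inequality over the
cells, we get
\begin{equation}\label{eq.cells}
\Big|\sum_tG_te_t\Big|\le\frac Ck\sum_{s,t}\chi_{st}
+C\Big(J\sum_{s,t}\chi_{st}e_se_t\Big)^{1/2}.
\end{equation}
By C5, $E\sum_{s,t}\chi_{st}\le Cn\sqrt k$.

For the other sum, suppose that $q=\lfloor(t-s)/2\rfloor\ge1$. By
Lemma~\ref{lem.series}, $h_t=\kappa\sum_{i,j}E(b_{ti}b_{tj})m_{t-i}m_{t-j}$.
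Keeping only $i,j<q$ changes $e_t$ by at most $C\rho^q$, and turns it into a
bounded function $e_t'$ of $\vX_{t-q},\ldots,\vX_t$. The pair $(U_s,e_s)$
depends only on $(\vX_r)_{r\le s}$. If it were independent of $(U_t,e_t')$, then
$\chi_{st}e_se_t'$ would have mean zero, because $E(e_s\mid U_s)=0$. Therefore
\[
|E\chi_{st}e_se_t|\le C\{\rho^q+\beta(q)\},
\]
and so $E\sum_{s,t}\chi_{st}e_se_t\le Cn$. By \eqref{eq.cells},
$E|\Lambda(h+g,e)|\le C(k^{-1/2}+k^{-1/4})\to0$.
\end{proof}

\end{document}
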